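# Bounding Transported Effects on Binary Outcomes by Reweighting the Source Population

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bounds of Cinelli and Pearl (2021, Theorem 1) on the risk under treatment in a target population. The assumptions are theirs: the outcome is binary, the source baseline risk lies strictly between zero and one, and the distribution of the treated outcome given the untreated outcome is the same in both populations. The target is then a copy of the source reweighted by two known factors, so the probability of any event changes by a factor between those two. We show that: (i) this statement, applied to the treated outcome and to its complement, is equivalent to the theorem's bounds; and (ii) reversing the argument attains every value within the bounds. The proof uses neither an optimization problem nor prior bounds on probabilities of causation.

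## 1 Introduction

A randomized trial measures the effect of a treatment in one population, while decisions must often be made for another, in which only the baseline risk is known. Huitfeldt et al. (2018) studied this problem for binary outcomes, assuming that people with the same untreated outcome respond to treatment in the same proportions in both populations (see Gechter, 2015, for earlier bounds in a related setting). Under monotonicity, this assumption identifies the target effect. Cinelli and Pearl (2021) derived the assumption from structural models, and determined exactly what it implies without monotonicity. Their proof, the only one we know, solves a linear program in two unidentified *probabilities of sufficiency*, recovering along the way bounds of Tian and Pearl (2000).

In this paper, we derive their theorem from one observation: if every unit is reweighted by one of two factors, then every group of units is reweighted by a factor between the two. The observation is classical. It underlies the inequality of Cornfield et al. (1959) for a binary confounder (see Ding and VanderWeele, 2014), and together with its converse it is the simplest case of the comparison of experiments of Blackwell (1953). We prove both directions from scratch.

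Our contribution is to recognize the transport bounds as two instances of this inequality. This yields: (i) a proof with no unknown parameters to eliminate or optimize; and (ii) a form of the bounds that treats death and survival symmetrically. The bounds themselves are due to Cinelli and Pearl.

## 2 Motivating example

We begin with the Russian Roulette example of Huitfeldt (2019), using the numbers of Cinelli and Pearl (2021).

### Two cities

In a Los Angeles trial, mortality is 1% without the game and 17.5% with it. In New York, mortality without the game is 5%, and we wish to predict mortality with it. Divide each city into those who would die without playing and those who would not. We assume that, within each group, the death rate under the game is the same in both cities. We do not assume that the game never saves anyone.

### Counting the dead and the living

To turn Los Angeles into New York, give each person in the first group the weight $5/1$, and each person in the second group the weight $95/99$. We do not know who belongs to which group, but everyone's weight is at least $95/99$. Under the game, therefore, New York has

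$$\text{deaths}\;\ge\;\tfrac{95}{99}\times 17.5\%\approx 16.8\%,\qquad \text{survivors}\;\ge\;\tfrac{95}{99}\times 82.5\%\approx 79.2\%.$$

Its mortality thus lies between 16.8% and 20.8%, which is the interval Cinelli and Pearl obtain from their linear program. The general proof is the same count, using the larger weight as well as the smaller.

## 3 Reweighting the source population

### Invariance as a change of weights

Let $Y_0,Y_1\in\{0,1\}$ be the potential outcomes without and with treatment. Their joint distribution is $P$ in the source and $P^*$ in the target. Write

$$p=P(Y_0=1),\quad q=P(Y_1=1),\quad p^*=P^*(Y_0=1),\quad q^*=P^*(Y_1=1).$$

These are $P_{01},P_{11},P^*_{01},P^*_{11}$ in the notation of Cinelli and Pearl. The first three are known, and $q^*$ is to be bounded. We assume $0<p<1$, as their formulas require, and define the weights

$$r=\frac{p^*}{p},\qquad s=\frac{1-p^*}{1-p}.$$

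With $S$ indicating the population, the assumption $Y_1\perp\!\!\!\perp S\mid Y_0$ says that $P^*(Y_0=i,Y_1=j)=P^*(Y_0=i)\,P(Y_1=j\mid Y_0=i)$ for all $i,j$. Equivalently,

$$P^*=rP\ \text{ on }\{Y_0=1\},\qquad P^*=sP\ \text{ on }\{Y_0=0\}.\tag{1}$$

Below, "between $a$ and $b$" includes the endpoints and allows them in either order.

### Bounds without optimization

**THEOREM 1** (Cinelli and Pearl, 2021). *Let $Y_0,Y_1$ be binary, let $0<p<1$, and put*

$$RR=\frac qp,\qquad L=\max\left\{0,\frac{q-p}{1-p}\right\},\qquad U=\min\left\{\frac{q}{1-p},1\right\}.$$

*If $Y_1\perp\!\!\!\perp S\mid Y_0$, then*

$$q^*\ \text{ lies between }\ RR\times p^*+\frac{p-p^*}{p}\,L\ \text{ and }\ RR\times p^*+\frac{p-p^*}{p}\,U.\tag{2}$$

*Moreover, each value in this interval is attained by a pair of populations that has the given $p,q,p^*$ and satisfies the independence.*

The smaller and larger endpoints in (2) are the $P_{11}^{*L}$ and $P_{11}^{*U}$ of the original statement.

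*Proof.* By (1), the target probability of any event lies between $r$ and $s$ times its source probability. For the events $Y_1=1$ and $Y_1=0$, this gives

$$\boxed{\begin{aligned} q^*\ &\text{ lies between }\ rq\ \text{ and }\ sq,\\ 1-q^*\ &\text{ lies between }\ r(1-q)\ \text{ and }\ s(1-q).\end{aligned}}\tag{3}$$

We check that (3) is equivalent to (2). If $r=1$, then $s=1$ and both say $q^*=q$. Otherwise, define $t$ by $q^*=rq+(1-r)t$, so that (2) reads $L\le t\le U$ (note that $L\le q\le U$). In each line of (3), subtract the first endpoint and divide by $1-r$, which preserves betweenness whatever the sign. Since $s-r=(1-r)/(1-p)$, the two lines become

$$0\le t\le\frac{q}{1-p},\qquad 0\le 1-t\le\frac{1-q}{1-p},$$

and together these also read $L\le t\le U$. Attainability follows by reversing the first step, as shown in Appendix A.1. $\square$

All the probabilistic reasoning behind the bounds is in the first sentence of the proof. The algebra serves only to match the published formula, and an analyst who wants the interval can stop at (3), as we did in Section 2. To see the connection with Cornfield's inequality, regard the population $S$ as the exposure, $Y_0$ as a binary confounder, and $Y_1$ as the disease. When $p^*\ge p$ and $q>0$, the first line of (3) contains the familiar condition $q^*/q\le p^*/p$.

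The original proof is also elementary, but takes more steps. It introduces $\mathrm{PS}_{01}=P(Y_1=1\mid Y_0=0)$ and $\mathrm{PS}_{10}=P(Y_1=0\mid Y_0=1)$, which the trial ties together by an equality constraint. It solves the constraint for one unknown, substitutes into the objective, transfers that unknown's range to the other, and optimizes. These steps arise because $q^*$ is written in terms of *unknown* conditional probabilities. Equation (1) instead relates the populations through two *known* weights, so nothing has to be eliminated. (The number $t$ turns out to equal $\mathrm{PS}_{01}$, but the proof does not use this.)

### Width of the bounds, and a second trial

The weights also explain the width formula of Cinelli and Pearl (2021, Equation 4). When $p\le q\le 1-p$, we have $L=(q-p)/(1-p)$ and $U=q/(1-p)$, so the endpoints are the two that involve $s$, namely $1-s(1-q)$ and $sq$. The width is therefore

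$$|1-s|=\frac{|p^*-p|}{1-p}.$$

In our example, a share $95/99$ of New York is a replica of Los Angeles, and the trial says nothing about the fate of the remaining $4/99$.

Finally, suppose $p^*\ne p$ and the second population runs its own trial. Then the position of $q^*$ between $rq$ and $sq$ reveals how the source units with $Y_1=1$ are divided between the two weights. Appendix A.2 uses this to recover, for $0<p<1$, the two-trial identification results of Cinelli and Pearl (2021, Theorems 2 and 3). See Wu and Mao (2025) for multi-trial identification with categorical outcomes.

## 4 Conclusions

For a binary outcome with source baseline risk strictly between zero and one, the assumption $Y_1\perp\!\!\!\perp S\mid Y_0$ says that the target is the source reweighted by two known factors. Under treatment, the shares of the dead and of the living must each change by a factor between those two. These two requirements are the bounds of Cinelli and Pearl, and a single trial together with the target baseline risk imposes no others.

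## References

- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.
- C. Cinelli and J. Pearl. Generalizing experimental results by leveraging knowledge of mechanisms. *European Journal of Epidemiology*, 36:149–164, 2021.
- J. Cornfield, W. Haenszel, E. C. Hammond, A. M. Lilienfeld, M. B. Shimkin, and E. L. Wynder. Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 22:173–203, 1959.
- P. Ding and T. J. VanderWeele. Generalized Cornfield conditions for the risk difference. *Biometrika*, 101(4):971–977, 2014.
- M. Gechter. Generalizing the results from social experiments: theory and evidence from Mexico and India. Working paper, Boston University, 2015.
- A. Huitfeldt. Effect heterogeneity and external validity in medicine. https://www.lesswrong.com/posts/wwbrvumMWhDfeo652/, 2019.
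- A. Huitfeldt, A. Goldstein, and S. A. Swanson. The choice of effect measure for binary outcomes: introducing counterfactual outcome state transition parameters. *Epidemiologic Methods*, 7(1), 2018.
- J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.
- P. Wu and X. Mao. The promises of multiple experiments: identifying joint distribution of potential outcomes. arXiv:2504.20470, 2025.

## A Appendix

### A.1 Attaining the bounds

Let $q^*$ satisfy (2), and hence (3). Write $q_1=q$ and $q_0=1-q$, and likewise for $q^*$. By (3), for $j=0,1$ we can choose $x_j\in[0,q_j]$ with

$$q_j^*=r\,x_j+s\,(q_j-x_j).\tag{4}$$

Adding the two equations shows that $x=x_0+x_1$ solves $rx+s(1-x)=1$. So does $p$, and hence $x=p$ if $r\ne s$. If $r=s$, any choice satisfies (4), and we take $x_j=pq_j$, so again $x=p$.

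Now set $P(Y_0=1,Y_1=j)=x_j$ and $P(Y_0=0,Y_1=j)=q_j-x_j$. This is a distribution with risks $p$ and $q$. Define $P^*$ by (1). It gives masses $p^*$ and $1-p^*$ to $Y_0=1$ and $Y_0=0$, satisfies the independence by construction, and has treated risk $q^*$ by (4). $\square$

### A.2 Identification with a second trial

Assume (1), with $0<p<1$ and $p^*\neq p$, and suppose $q^*$ is observed. Equation (4) holds with $x_j=P(Y_0=1,Y_1=j)$, so $x_j=(q_j^*-sq_j)/(r-s)$. This determines all of $P$. In particular,

$$1-\mathrm{PS}_{10}=\frac{x_1}{p}=\frac{q(1-p^*)-q^*(1-p)}{p-p^*},\qquad \mathrm{PS}_{01}=\frac{q-x_1}{1-p}=\frac{q^*p-qp^*}{p-p^*}.$$

Applying (1) then gives the joint distribution of $(Y_0,Y_1)$ in any population that has a known baseline risk and shares the conditional distribution of $Y_1$ given $Y_0$. $\square$
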